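\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{indentfirst}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{clm}{Claim}

\newcommand{\A}{\mathfrak{A}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tst}[1]{\langle #1\rangle}
\newcommand{\Basis}{\mathsf{Basis}}
\newcommand{\Context}{\mathsf{Context}}
\newcommand{\One}{\mathrm{One}}
\newcommand{\Two}{\mathrm{Two}}
\newcommand{\First}{\mathrm{First}}
\newcommand{\Last}{\mathrm{Last}}
\newcommand{\All}{\mathrm{All}}
\newcommand{\Next}{\mathrm{Succ}}

\title[Lattice Identities on Implication Bases]{Lattice Identities on Implication Bases Realize Every Polynomial-Time Turing Degree in co-NP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent
Each lattice identity gives a recognition problem: decide whether the lattice of closed sets of a given implication basis satisfies the identity. Every problem in co-NP is shown to be polynomial-time Turing equivalent to the recognition problem of a single fixed identity. The equivalence persists when the inputs are restricted to convex geometries, and when they are given by formal contexts. Consequently, unless P $=$ NP, these problems have no dichotomy between P and co-NP-complete, and no algorithm determines which identities are tractable. For implication bases, the two ends of the range are also described. Every identity that implies modularity or $n$-distributivity is tractable, while every nontrivial consequence of one fixed nontrivial identity is co-NP-complete.
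\end{abstract}

\maketitle

\section{Introduction}

A short implication basis can define a lattice with exponentially many closed sets, and it is natural to ask which properties of the lattice can be recognized efficiently from the basis. The question has been studied one class at a time. C. Herrmann and M. Wild gave a polynomial test for modularity \cite{HeWi96}, which H. Hirai and S. Nakashima extended to modular semilattices \cite{HiNa17}. K. Adaricheva and J.B. Nation gave a polynomial test for the absence of $D$-cycles \cite{AdNa14}. In the other direction, T. Bichoupan proved that recognizing convex geometries is co-NP-complete \cite{Bic22}. These results suggest looking for a general criterion that separates easy classes from hard ones.

This paper considers all classes defined by a lattice identity, and determines exactly which complexities occur among them.

We show that for every language in co-NP there is a lattice identity whose recognition problem is polynomial-time Turing equivalent to that language (Theorem \ref{MainT}). Thus one identity is exactly as hard to check as graph isomorphism, and another is exactly as hard as factoring integers. We also characterize the many-one degrees that occur. If P $\neq$ NP, it follows that some identities are neither tractable nor co-NP-complete, and that no computable criterion identifies the tractable ones. The identities are computable from a machine for the language, but they are very long.

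The equivalence remains true if the input is promised to be an acyclic convex geometry. It also holds, with the same identity, when the closure system is given by a formal context. This requires separate arguments, since M. Babin has shown that neither representation can be translated into the other in output-polynomial time unless P $=$ NP \cite{Bab26}.

The main difficulty is the upper bound. The class defined by an identity is closed under sublattices, products and homomorphic images, so it contains many lattices besides those used to encode the language, and none of them may contribute additional hardness. Section \ref{CovS} gives an efficiently testable identity that bounds the number of minimal join covers. Section \ref{GeoS} encodes ordered structures as convex geometries. Section \ref{RecS} gives finitely many axioms that force any finite lattice containing a certain bounded configuration to map onto one of these geometries. Section \ref{MainS} completes the proof.

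Section \ref{EndS} treats strong and weak identities on implication bases. Identities that imply modularity or $n$-distributivity are tractable, and all sufficiently weak nontrivial identities are co-NP-complete. The same argument extends Bichoupan's hardness result to every proper class of finite lattices that is closed under intervals and contains the lattices of convex geometries.

Several of our tools come from earlier work. The translation between identities and conditions on minimal join covers follows Nation \cite{Nat90}; S. Frittella, A. Palmigiano and L. Santocanale relate it to modal correspondence theory \cite{FPS14}. On the modal side, J. van Benthem, B. ten Cate and X. Yang show that checking the McKinsey axiom on finite frames is co-NP-complete \cite{BCY26}. Ruling out a dichotomy by realizing a whole complexity class is the strategy that T. Feder and M. Vardi used for fragments of second-order logic \cite{FeVa98}. The chains of conditional implications in Sections \ref{GeoS} and \ref{EndS} are adapted from \cite{Bic22}.

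\section{Definitions and Background Theorems}

All closure systems $\langle X,\phi\rangle$ are finite. The closed sets form a lattice $L$ in which the meet is intersection and the join is the closure of the union. An \emph{implication basis} is a set $\Sigma$ of implications $A\rightarrow B$ on $X$ such that the closed sets are exactly the sets that contain $B$ whenever they contain $A$. We write unions in a premise by juxtaposition. A \emph{context} is a family of subsets of $X$ whose intersections are exactly the closed sets, where $X$ counts as the empty intersection. The list of meet-irreducible closed sets is an example.

We write $J(L)$ for the set of join-irreducible elements of $L$, which excludes the least element $0$. Each of them has the form $\phi(\{x\})$. From either representation, meets, joins and $J(L)$ can be computed in polynomial time.

A \emph{convex geometry} is a closure system in which $\emptyset$ is closed and $\phi(F\cup\{x\})\neq\phi(F\cup\{y\})$ for every closed set $F$ and all distinct $x,y\notin F$. Suppose that a basis has nonempty premises, and that $X$ can be ordered so that each conclusion comes after all elements of its premise. Then every element of $\phi(F\cup\{x\})$ outside $F\cup\{x\}$ comes after $x$, so the basis defines a convex geometry. Such a geometry is called \emph{acyclic}.
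\newline

An \emph{identity} is an equation between two terms in $\wedge$ and $\vee$. It is \emph{nontrivial} if it fails in some lattice, in which case it fails in a finite lattice \cite{FJN95}. For a fixed identity $\ep$, the problem $\Basis(\ep)$ asks whether the lattice defined by a given ground set and implication basis satisfies $\ep$. The problem $\Context(\ep)$ asks the same of a context. Both belong to co-NP.
\newline

Let $L$ be a finite lattice and let $j\in J(L)$. A \emph{minimal cover} of $j$ is the set of maximal elements of an inclusion-minimal down-set $I$ of $J(L)$ with $j\leq\bigvee I$. In particular, $\{j\}$ is a minimal cover. A set $B$ \emph{refines} $U\subseteq L$ if each element of $B$ is below an element of $U$. Whenever $j\leq\bigvee U$, some minimal cover of $j$ refines $U$.

A list $u_1,\dots,u_k$ in $L$ is an \emph{irredundant cover} of $j$ if $j$ is below its join but not below the join of a proper sublist. If a minimal cover $B$ refines such a list, then each $u_i$ is above an element of $B$ that is below no other member of the list. Hence $|B|\geq k$. Conversely, dividing a minimal cover into $k$ nonempty blocks and joining each block gives an irredundant cover of length $k$.
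\newline

A \emph{successor structure} has universe $\{0,\dots,n\}$ with $n\geq1$, the successor relation, constants for $0$ and $n$, and a fixed finite list of further relations.

\begin{thm}\label{GraT}
For every polynomial-time decidable class of successor structures, there is a universal first-order sentence $\chi$ with additional relation symbols such that a successor structure belongs to the class if and only if it has an expansion satisfying $\chi$. The sentence can be chosen to be Horn in the additional symbols, so that an expansion can be found in polynomial time when one exists.
\end{thm}

Theorem \ref{GraT} is due to E. Gr\"adel \cite{Gra92}. Its proof constructs $\chi$ from a machine for the class and a polynomial bound on its running time.
\newline

The \emph{set splitting problem} gives a family of nonempty finite sets and asks for two disjoint sets that both meet every member of the family. It is NP-complete \cite{GaJo79}.

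\section{Identities and Minimal Covers}\label{CovS}

A \emph{test formula} is a Boolean combination of expressions $\tst{t}$, where $t$ is a lattice term. In a pair $(L,j)$ with $j\in J(L)$, the expression $\tst{t}$ means $j\leq t$. A \emph{test sentence} is the universal closure of a test formula. Being an irredundant cover of a given length is expressed by a test formula.

\begin{lem}\label{TestL}
From a test sentence $\Theta$ one can compute an identity that holds in a finite lattice $L$ if and only if $(L,j)$ satisfies $\Theta$ for every $j\in J(L)$.
\end{lem}

\begin{proof}
Write $\Theta$ as a conjunction of clauses, each saying that if all of $\tst{s_1},\dots,\tst{s_k}$ hold, then one of $\tst{t_1},\dots,\tst{t_l}$ holds. We may assume $l\geq1$: adding the alternative $\tst{z}$ for a new variable $z$ changes nothing, since $z$ can be $0$. With a new variable $x$, consider
\[
x\wedge s_1\wedge\dots\wedge s_k\leq(x\wedge t_1)\vee\dots\vee(x\wedge t_l).
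\]
If the clause fails at $j$, then $x=j$ makes the left side $j$ and the right side strictly smaller. If the inequality fails, then the clause fails at any $j\in J(L)$ that is below the left side and not the right side. Finally, inequalities $f_i\leq f_i'$ in disjoint sets of variables are together equivalent to $\bigvee_i(f_i\vee f_i')=\bigvee_i f_i'$, as one sees by setting the variables of all but one of them to $0$.
\end{proof}

Fix an integer $c\geq1$, and call a minimal cover \emph{large} if it has more than $c$ elements. Let (U) be the following test sentence: if $u_0,\dots,u_c$ and $u_0',\dots,u_c'$ are irredundant covers, then $\tst{\bigvee_{b,b'}(u_b\wedge u'_{b'})}$.

\begin{lem}\label{UniqL}
A pair $(L,j)$ satisfies \textup{(U)} if and only if $j$ has at most one large minimal cover.
\end{lem}

\begin{proof}
If there is at most one large minimal cover, then any two irredundant covers of length $c+1$ are refined by the same one, which gives (U).

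Conversely, assume (U), and let $B$ and $B'$ be large minimal covers. Take $k\in B$ and $k'\in B'$. Divide each cover into $c+1$ nonempty blocks, with $\{k\}$ and $\{k'\}$ among the blocks, and let $u_b$ and $u_b'$ be the joins of the blocks. By (U),
\[
j\leq\bigvee(B\setminus\{k\})\vee\bigvee_b(k\wedge u_b').
\]
Minimality of $B$ forces $k\leq u_b'$ for some $b$. So $k\leq k'$ or $k\leq\bigvee(B'\setminus\{k'\})$. The second alternative cannot hold for all $k\in B$, because $B'$ is minimal. Hence every element of $B'$ is above an element of $B$. The reverse holds by symmetry, and both sets are antichains, so $B=B'$.
\end{proof}

The first half of the next proof adapts the key enumeration method of C.L. Lucchesi and S.L. Osborn \cite{LuOs78}. K. Adaricheva, L. Nourine and S. Vilmin give a polynomial-delay algorithm for listing minimal covers from a basis in \cite{ANV24}.

\begin{lem}\label{ListL}
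Given a basis or a context, and $j\in J(L)$, one can in polynomial time either find two large minimal covers of $j$ or list all minimal covers of $j$.
\end{lem}

\begin{proof}
Call a down-set of $J(L)$ \emph{sufficient} if its join is above $j$. A sufficient down-set can be reduced to a minimal one by greedily deleting maximal elements.

Suppose that a basis $\Sigma$ is given. For $A\subseteq X$, let $J_A$ consist of the join-irreducibles below $\phi(\{x\})$ for some $x\in A$. Then $\bigvee J_A=\phi(A)$. If a down-set $K$ respects $J_A\rightarrow J_B$ for all $(A\rightarrow B)\in\Sigma$, then $\{x:J_{\{x\}}\subseteq K\}$ is closed, and the join-irreducibles below it are exactly the members of $K$. Such a $K$ is therefore sufficient only if it contains $j$.

Maintain a list of minimal sufficient down-sets, beginning with the down-set generated by $j$. Call a sufficient down-set \emph{new} if it contains no listed set. Suppose that $K$ is a maximal new set. Since $j\notin K$, there is $(A\rightarrow B)\in\Sigma$ with $J_A\subseteq K$ and $J_B\not\subseteq K$. By maximality, $K\cup J_B$ contains a listed set $I$. The down-set generated by $J_A\cup(I\setminus J_B)$ is sufficient and lies in $K$, so it is new. Thus, by trying all implications and all listed $I$, we can extend the list or establish that it is complete. Only polynomially many covers are not large, so we can stop after polynomially many rounds.

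Now suppose that a context is given. The covers that are not large can be found by exhaustive search. To look for a large one inside a down-set $K$, try all tuples $F_0,\dots,F_c$ of members of the context that are not above $j$, and form the down-set
\[
K'=\{k\in K: k\leq F_b\text{ for all but at most one }b\}.
\]
Any minimal cover inside $K'$ is large, because it needs a different element not below each $F_b$. Conversely, let $B\subseteq K$ be a large minimal cover, with distinct elements $k_0,\dots,k_c$. We can choose $F_b$ above $\bigvee(B\setminus\{k_b\})$ and not above $j$, and then $B\subseteq K'$. Apply this search first to $K=J(L)$. If it finds $B$, any other minimal cover lies in $\{k':k'\not\geq k\}$ for some $k\in B$, so apply it to each of these down-sets.
\end{proof}

\section{Convex Geometries of Ordered Structures}\label{GeoS}

A \emph{signature} is a list of positive integers $r_1,\dots,r_d$ with $d\geq5$, $r_1=\dots=r_4=1$ and $r_5=2$. An \emph{ordered structure} $\A$ consists of a set $\{0,\dots,n\}$ and, for each $i\leq d$, a family $H_i$ of $r_i$-element subsets. The first four families have names and prescribed values:
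\begin{gather*}
H_1=\One=\{\{0\},\dots,\{n\}\},\qquad H_2=\Two=\emptyset,\\
H_3=\First=\{\{0\}\},\qquad H_4=\Last=\{\{n\}\}.
\end{gather*}
Sentences about ordered structures may use equality, order, successor, and atoms $H_i(t_1,\dots,t_{r_i})$ meaning $\{t_1,\dots,t_{r_i}\}\in H_i$.

There is an \emph{arc} from $m$ to $l$ if $\{m,l\}\in H_5$, $m<l$, $m$ is odd and $l$ is even. The structure is \emph{splittable} if there are disjoint sets $Z_1,Z_2$ such that every element that receives an arc receives one from $Z_1$ and one from $Z_2$.

\begin{lem}\label{NormL}
Let $\Lambda$ be a language in co-NP. There are a signature, a universal sentence $\psi$, and a polynomial-time map that assigns a word $w(\A)$ to each ordered structure $\A$ satisfying $\psi$, such that $w(\A)\in\Lambda$ if and only if $\A$ is not splittable. For any constant $c$ and any given word $w$, a model $\A$ of $\psi$ with $w(\A)=w$ and $n\geq c$ can be constructed in polynomial time.
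\end{lem}

\begin{proof}
Fix a reduction from the complement of $\Lambda$ to set splitting. In the instance obtained from a binary word $w$, number the elements $1,3,5,\dots$, and number the sets by the even integers that follow. Let $G_w$ be the incidence graph. Consider the successor structures in which two unary relations spell a word $w$ on an initial segment and a binary relation equals $G_w$. Any universe large enough to hold both is allowed. This class is decidable in polynomial time. Let $\chi$ be the sentence from Theorem \ref{GraT}, together with the requirement $0\neq n$.

It remains to change the vocabulary. Replace each $k$-ary relation $Q$, other than successor, by the families
\[
Q_\pi=\{\{m_1<\dots<m_l\}:(m_{\pi(1)},\dots,m_{\pi(k)})\in Q\},
\]
one for each surjection $\pi:\{1,\dots,k\}\to\{1,\dots,l\}$. This is a bijective change of description, and each atom involving $Q$ becomes a quantifier-free formula in the order and the $Q_\pi$. Add $H_1,\dots,H_5$, and require $H_5$ to be the edge set of the graph. Replace the constants by universally quantified variables restricted to $\First$ and $\Last$. The result is $\psi$, and $w(\A)$ is the word spelled in $\A$.
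\end{proof}

Fix this signature and $\psi$, and put
\[
r=\max_i r_i,\qquad c=d+r+8.
\]
For an ordered structure $\A$, let $X_\A=\Pi\cup\{g\}\cup V\cup\{\omega\}$, where $\Pi=\{p_1,\dots,p_c\}$ and $V=\{v_0,\dots,v_n\}$. The elements of $V$ are called \emph{vertices}, and $V_M=\{v_m:m\in M\}$. For $b=0,1,2$, let $S_b=\{p_{c-2b-1},p_{c-2b}\}$. These pairs are disjoint from each other and from $\{p_1,\dots,p_d\}$. Define $\Sigma_\A$ as follows:
\begin{itemize}
\item[(I1)] $S_bv_{m-1}\rightarrow v_m$ and $S_bg\rightarrow v_m$ for $1\leq m\leq n$, where $b\in\{0,1\}$ is the parity of $m$.
\item[(I2)] $S_2v_m\rightarrow v_l$ for each arc from $m$ to $l$.
\item[(I3)] $\Pi\rightarrow\omega$, and $gp_ip_{i+1}\rightarrow\omega$ for $1\leq i<c$.
\item[(I4)] $gV\rightarrow\omega$.
\item[(I5)] $p_iV_M\rightarrow\omega$ whenever $i\leq d$, and $M\in H_i$ or $|M|=r_i+1$.
\end{itemize}
The order $\Pi,g,v_0,\dots,v_n,\omega$ shows that $\Sigma_\A$ defines an acyclic convex geometry. Let $\phi_\A$ be its closure operator and $L_\A$ its lattice. Every premise has at least two elements, so the join-irreducibles are the singletons, which we identify with the elements of $X_\A$.

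\begin{lem}\label{GeoL}
The sets $\Pi$ and $\{g\}\cup V$ are minimal covers of $\omega$, and every other minimal cover in $L_\A$ has fewer than $c$ elements. Both $\Sigma_\A$ and a context for the same closure system can be computed from $\A$ in polynomial time.
\end{lem}

\begin{proof}
The two sets generate $\omega$, and their proper subsets are closed. The elements $p_i$ and $g$ have only trivial minimal covers. Each premise in (I1) and (I2) has exactly one element outside the six-element set $S_0\cup S_1\cup S_2$, so a minimal cover of a vertex has at most seven elements.

Let $B\neq\{\omega\}$ be a minimal cover of $\omega$. If $\phi_\A(B)$ contains a premise of (I5), then $|B|\leq1+6+(r+1)<c$. If it contains a premise of (I3), then $B$ is that premise. Otherwise it contains $\{g\}\cup V$, and $B$ contains $g$ but no two consecutive $p_i$. Then (I1) and (I2) never apply, and $B=\{g\}\cup V$.

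The basis has polynomial size because $r$ is fixed. To construct a context, consider each $Q\subseteq\Pi\cup\{g\}$ and each $W_0\subseteq V$ with $|W_0|\leq r$ or $|V\setminus W_0|\leq1$. The sets $W\subseteq V$ for which $Q\cup W\cup\{\omega\}$ is closed are closed under union. If any lie in $W_0$, let $W_1$ be the largest. It is the union of those vertex sets of $\phi_\A(Q)$ and of $\phi_\A(Q\cup\{v\})$, $v\in V$, that lie in $W_0$. List $Q\cup W_1\cup\{\omega\}$, and also $Q\cup W_1$ if it is closed.

Let $F$ be closed, with $Q=F\cap(\Pi\cup\{g\})$ and $W=F\cap V$, and let $\xi\notin F$. We need a listed set that contains $F$ and omits $\xi$. If $\xi\neq\omega$, use $W_0=V\setminus\{\xi\}$. If $\xi=\omega$, there are three cases:
\begin{itemize}
\item If $p_i\in Q$ for some $i\leq d$, then $|W|\leq r$. Use $W_0=W$.
\item Otherwise, if $g\in Q$, then some vertex $v$ is not in $W$. Use $W_0=V\setminus\{v\}$.
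\item In the remaining case, use $W_0=V$.
\end{itemize}
In each case $Q\cup W_0$ contains no premise of (I3)--(I5), so $Q\cup W_1$ is closed and has the required properties.
\end{proof}

\section{Recovering a Structure from a Lattice}\label{RecS}

We first locate the special elements of $L_\A$ by a test formula that does not depend on $n$. Take variables $x_1,\dots,x_c,\gamma,a,y_0,\dots,y_c$, put $y=y_0\vee\dots\vee y_c$, and abbreviate
\[
P_i(u)=\Big\langle(u\wedge x_i)\vee\bigvee_{l\neq i}x_l\Big\rangle,\qquad
\Gamma(u)=\tst{(u\wedge\gamma)\vee x_1\vee x_2}.
\]
A \emph{frame} in $(L,j)$ is an assignment of these variables such that:
\begin{itemize}
\item[(F1)] $x_1,\dots,x_c$ and $y_0,\dots,y_c$ are irredundant covers of $j$.
\item[(F2)] $\tst{(\gamma\wedge y)\vee(a\wedge y)\vee\bigvee_i(x_i\wedge y)}$ is false.
\item[(F3)] $\tst{\gamma\vee x_i\vee x_{i+1}}$ is true for $i<c$, and $\tst{\gamma\vee x_i}$ is false for $i\leq c$.
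\item[(F4)] $\tst{x_3\vee a}$ is true, while $\tst{x_2\vee a}$, $\Gamma(a)$, and all $P_i(a)$ and $P_i(y)$ are false.
\end{itemize}

\begin{lem}\label{FrameL}
Every frame in $(L_\A,\omega)$ has $x_i=\{p_i\}$, $\gamma=\{g\}$, $a=\{v_0\}$ and $y=V\cup\{g,\omega\}$. A frame exists if $n\geq c$.
\end{lem}

\begin{proof}
Let $C=\{g\}\cup V$. If $n\geq c$, the stated values satisfy (F1)--(F4), with $y_0,\dots,y_c$ any partition of $C$ into nonempty blocks.

Consider an arbitrary frame. By Lemma \ref{GeoL}, $C$ refines $y_0,\dots,y_c$, and either $\Pi$ or $C$ refines $x_1,\dots,x_c$. Condition (F2) excludes $C$. Each $x_i$ contains an element of $\Pi$ that lies in no other $x_l$, so $x_i\cap\Pi=\{p_{\pi(i)}\}$ for a permutation $\pi$. If some $x_i$ contained $\omega$, $g$ or a vertex $v$, then at most three of the $x_l$ would generate $\omega$, since $gp_1p_2\rightarrow\omega$ and $p_1v\rightarrow\omega$ belong to $\Sigma_\A$. So irredundancy gives $x_i=\{p_{\pi(i)}\}$.

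By the negative part of (F3), $\gamma$ contains neither $\omega$ nor a vertex. If $g\notin\gamma$, the positive part forces $\gamma\cup x_1\cup x_2=\gamma\cup x_3\cup x_4=\Pi$. Then $\gamma=\Pi$, which is not closed. So $g\in\gamma$, and (I3) and the negative part of (F3) give $\gamma=\{g\}$. Now the positive part says that $\pi(i)$ and $\pi(i+1)$ are consecutive for each $i$. Hence $\pi$ is the identity or the reversal.

In both cases $P_i(u)$ means $p_{\pi(i)}\in u$, and $\Gamma(u)$ means $g\in u$. By (F4), $y=C\cup\{\omega\}$ and $a\subseteq V$. If $\pi$ were the reversal, $x_3\cup a=\{p_{c-2}\}\cup a$ would be closed, contradicting $\tst{x_3\vee a}$. So $\pi$ is the identity. Finally, the failure of $\tst{x_2\vee a}$ gives $|a|\leq1$, and $\tst{x_3\vee a}$ then gives $a=\{v_0\}$.
\end{proof}

Define the following terms in the variables of a frame, where $b\leq2$ for $s_b$ and $b\leq1$ otherwise:
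\begin{gather*}
s_b=x_{c-2b-1}\vee x_{c-2b},\qquad e=y\wedge(s_0\vee s_1\vee a),\qquad u^\circ=u\wedge e,\\
e_b=(s_b\vee\gamma)^\circ,\qquad T(u)=(s_0\vee s_1\vee u^\circ)^\circ,\\
N_b(u)=e_b\wedge(s_b\vee u^\circ),\qquad R(u)=e_0\wedge(s_2\vee(u\wedge e_1)).
\end{gather*}
For a frame in $(L_\A,\omega)$ we have $s_b=S_b$ and $e=V$, and $e_b$ consists of the $v_m$ with $m\geq1$ of parity $b$. The set $R(u)$ consists of the vertices that receive an arc from $u\cap V$. If $u^\circ=\{v_m\}$, then $T(u)=\{v_m,\dots,v_n\}$. If in addition $m<n$ and $b$ is the parity of $m+1$, then $N_b(u)=\{v_{m+1}\}$. All subsets of $V$ are closed, so joins below $e$ are unions.

A \emph{coding} of $(L,j)$ by $\A$ is a lattice homomorphism $h:L\to L_\A$ such that $\omega\in h(u)$ if and only if $j\leq u$.

\begin{lem}\label{OntoL}
If $(L,j)$ has a frame and $h$ is a coding by $\A$, then $h$ is onto, $(L_\A,\omega)$ has a frame, and the two pairs satisfy the same test sentences.
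\end{lem}

\begin{proof}
A coding preserves the truth value of every test formula, so it maps a frame to a frame. By Lemma \ref{FrameL}, its image contains all $\{p_i\}$, $\{g\}$ and $\{v_0\}$. The terms $N_b$ produce the other vertices, and $(\gamma\vee x_2\vee x_3)\wedge(x_1\vee a)$ produces $\{\omega\}$. The singletons generate $L_\A$, so $h$ is onto. The last assertion follows.
\end{proof}

Next define the test formulas
\[
H_i[u]=\tst{x_i\vee u^\circ}\quad(i\leq d),\qquad\All[u]=\tst{\gamma\vee u^\circ}.
\]
In $(L_\A,\omega)$, if $u^\circ=V_M$, then $H_i[u]$ says that $M\in H_i$ or $|M|>r_i$, and $\All[u]$ says that $V_M=V$. Call $t$ a \emph{point} if $\One[t]$ holds and $\Two[t]$ fails. For points $t,t'$ and arbitrary $u$, use the following abbreviations:
\begin{itemize}
\item $t\lhd u$ means $\One[t\wedge u]$, and $t$ is \emph{odd} if $t\lhd e_1$.
\item $t\preceq t'$ means $t'\lhd T(t)$, and $t\prec t'$ means $t\preceq t'$ but not $t'\preceq t$.
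\item $\Next(t,u)$ means that $u$ is a point, $u\lhd t$ fails, and $u\lhd s_b\vee t^\circ$ for some $b\in\{0,1\}$.
\end{itemize}
In $(L_\A,\omega)$, a point is a closed set with exactly one vertex. The abbreviations then express membership, parity, order and successor for these vertices.

We now list the axioms. The letters $t,t',t'',t_i$ range over points, $u,u'$ range over all elements, and $z,z'$ range over elements below $e$. The last restriction is imposed by writing $z^\circ$ in place of $z$, so each axiom is a universally quantified test formula in the variables of a frame.

\begin{itemize}
\item[(A1)] The element $a$ is a point, it is not odd, and $\First[a]$ holds. The relation $\preceq$ is reflexive and transitive. If $\Last[t]$ fails, then $\Next(t,N_0(t))$ or $\Next(t,N_1(t))$. If $\Next(t,t')$, then $t\prec t'$, no $t''$ satisfies $t\prec t''\prec t'$, exactly one of $t,t'$ is odd, and $\First[t']$ fails.

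\item[(A2)] The sentence $\psi$ holds on points, reading order as $\preceq$, equality as $\preceq$ in both directions, successor as $\Next$, and $H_i(t_1,\dots,t_{r_i})$ as $H_i[t_1^\circ\vee\dots\vee t_{r_i}^\circ]$.

\item[(A3)] Let $\tau(u)$ be any of $H_i[u]$, $\All[u]$ and $t''\lhd R(u)$. Then $\tau(u)$ is equivalent to $\tau(u\wedge T(a))$. Moreover, let $z^+$ stand for $z\vee t^\circ$ if $t\lhd u$, and for $z$ otherwise. Then $\tau(z\vee(u\wedge T(t)))$ is equivalent to $\tau(z^+\vee(u\wedge T(t')))$ when $\Next(t,t')$ holds, and to $\tau(z^+)$ when $\Last[t]$ holds.

\item[(A4)] The formula $H_i[t_1^\circ\vee\dots\vee t_k^\circ]$ is false if $1\leq k<r_i$, and true if $k=r_i+1$ and $t_1\prec\dots\prec t_k$. The formula $\All[e]$ holds, and $\All[u]$ implies $t\lhd u$.

\item[(A5)] If $t\lhd R(u)$, then $\One[u]$. We have $t\lhd R(z\vee z')$ if and only if $t\lhd R(z)$ or $t\lhd R(z')$. We have $t'\lhd R(t^\circ)$ if and only if $t\prec t'$, $t$ is odd, $t'$ is not odd, and $H_5[t^\circ\vee(t')^\circ]$.

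\item[(A6)] Let $\mu(u)$ be any of $P_i(u)$, $\Gamma(u)$ and $t\lhd u$. Then $\mu(u\wedge u')$ holds if and only if both $\mu(u)$ and $\mu(u')$ hold.

\item[(A7)] Put $q=u\vee u'$, and let $S_b(q)$ say that $P_i(q)$ holds for both $p_i\in S_b$.
\begin{itemize}
\item If $\mu(u)$ is any of $P_i(u)$, $\Gamma(u)$ and $a\lhd u$, then $\mu(q)$ holds if and only if $\mu(u)$ or $\mu(u')$ holds.
\item Suppose $\Next(t,t')$, and let $b$ be $1$ if $t'$ is odd and $0$ otherwise. Then $t'\lhd q$ if and only if one of the following holds: $t'\lhd u$; $t'\lhd u'$; $S_b(q)$ and $t\lhd q$; $S_b(q)$ and $\Gamma(q)$; $S_2(q)$ and $t'\lhd R(q)$.
\item We have $\tst{q}$ if and only if one of the following holds: $\tst{u}$; $\tst{u'}$; $P_i(q)$ for all $i$; $\Gamma(q)$, $P_i(q)$ and $P_{i+1}(q)$ for some $i<c$; $\Gamma(q)$ and $\All[q]$; $P_i(q)$ and $H_i[q]$ for some $i\leq d$.
\end{itemize}
\end{itemize}

\begin{lem}\label{RecL}
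If $\A$ satisfies $\psi$, then every frame in $(L_\A,\omega)$ satisfies \textup{(A1)--(A7)}. Conversely, if $L$ is finite and some frame in $(L,j)$ satisfies \textup{(A1)--(A7)}, then $(L,j)$ has a coding by a model of $\psi$.
\end{lem}

\begin{proof}
The first assertion follows from the interpretations given above. In (A3), each $\tau(u)$ depends only on $u\cap V$, and the arguments being compared have the same vertices. Axiom (A7) says that an element belongs to $u\vee u'$ exactly when it belongs to $u\cup u'$ or is the conclusion of an implication whose premise lies in $u\vee u'$.

For the converse, put $a_0=a$. As long as $\Last[a_m]$ fails, let $a_{m+1}$ be the first of $N_0(a_m),N_1(a_m)$ that satisfies $\Next(a_m,a_{m+1})$. By (A1), this is a strictly $\prec$-increasing sequence of points, so it ends at some $a_n$. Axiom (A1) also shows that $a_m\preceq a_l$ exactly when $m\leq l$, that $\Next(a_m,a_l)$ holds exactly when $l=m+1$, and that $a_m$ is odd exactly when $m$ is odd.

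For $M\subseteq\{0,\dots,n\}$, put $a_M=\bigvee_{m\in M}a_m^\circ$. Define $\A$ by
\[
H_i=\{M:|M|=r_i\text{ and }H_i[a_M]\}.
\]
The first four families have their prescribed values, by the definition of a point, (A1), and the choice of $n$. By (A4), the reading of an atom $H_i(t_1,\dots,t_{r_i})$ in (A2) is false when one of the $a_m$ is repeated. All atoms therefore have their correct meanings on $a_0,\dots,a_n$, and (A2) shows that $\A$ satisfies $\psi$.

For $u\in L$, let $M(u)=\{m:a_m\lhd u\}$. Applying (A3) along the sequence, beginning with $z=0$, gives
\[
\tau(u)\iff\tau(a_{M(u)})
\]
for each $\tau$ in (A3). This has three consequences.
\begin{enumerate}
\item $H_i[u]$ holds if and only if $M(u)\in H_i$ or $|M(u)|>r_i$. For nonempty $M(u)$, use the definition of $H_i$, (A4), and monotonicity of lattice terms. For empty $M(u)$, note that $H_i[0]$ says $\tst{x_i}$, which is false by (F1).
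\item $\All[u]$ holds if and only if $M(u)=\{0,\dots,n\}$. Necessity is part of (A4). For sufficiency, note that $M(e)=\{0,\dots,n\}$ and $\All[e]$ holds.
\item $a_l\lhd R(u)$ if and only if $l$ receives an arc from $M(u)$. This follows from (A5), whose first statement handles empty $M(u)$.
\end{enumerate}

Define $h(u)\subseteq X_\A$ to contain $p_i$ if $P_i(u)$, $g$ if $\Gamma(u)$, $v_m$ if $a_m\lhd u$, and $\omega$ if $j\leq u$. By (A6), $h(u\wedge u')=h(u)\cap h(u')$. By (A7) and (1)--(3), an element $\xi$ belongs to $h(u\vee u')$ if and only if it belongs to $h(u)\cup h(u')$ or some $(B\rightarrow\xi)\in\Sigma_\A$ has $B\subseteq h(u\vee u')$. Taking $u=u'$ shows that every $h(u)$ is closed. Induction along the acyclic order of $X_\A$ then gives
\[
h(u\vee u')=\phi_\A(h(u)\cup h(u')).
\]
So $h$ is a coding.
\end{proof}

\section{Deciding if a Closure System Satisfies an Identity}\label{MainS}

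\begin{thm}\label{MainT}
For every language $\Lambda$ in co-NP there is a lattice identity $\ep$ with the following properties.
\begin{itemize}
\item[(a)] $\Lambda$ has polynomial-time many-one reductions to $\Basis(\ep)$ and to $\Context(\ep)$, and these reductions produce only acyclic convex geometries.
\item[(b)] Given a basis or a context, a polynomial-time algorithm either correctly reports that $\ep$ fails, or produces a list of words such that $\ep$ holds if and only if all of them belong to $\Lambda$.
\end{itemize}
In particular, $\Lambda$, $\Basis(\ep)$ and $\Context(\ep)$ are polynomial-time Turing equivalent. The identity can be computed from a nondeterministic machine for the complement of $\Lambda$ and a polynomial bound on its running time.
\end{thm}

\begin{proof}
Take $\psi$ and $c$ from Section \ref{GeoS}. Add one more axiom on frames:
\begin{itemize}
\item[(A8)] For all $z_0,z_1,z_2\leq e$, if $\All[z_0\vee(R(z_1)\wedge R(z_2))]$, then $\One[z_1\wedge z_2]$ or $\One[z_0\wedge R(e)]$.
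\end{itemize}
Let $\Theta$ be the test sentence saying that (U) holds and every frame satisfies (A1)--(A8). Let $\ep$ be the identity given by Lemma \ref{TestL}. Each step in this construction is effective.

\begin{clm}\label{Clm1}
If $\A$ satisfies $\psi$ and $(L_\A,\omega)$ has a frame, then $(L_\A,\omega)$ satisfies $\Theta$ if and only if $w(\A)\in\Lambda$.
\end{clm}

In the next two claims, $L$ is given by a basis or a context, every join-irreducible has at most one large minimal cover, and all minimal covers have been listed.

\begin{clm}\label{Clm2}
For each $j\in J(L)$, one can in polynomial time find a frame in $(L,j)$ or establish that there is none.
\end{clm}

\begin{clm}\label{Clm3}
Given a frame in $(L,j)$, one can in polynomial time either establish that $(L,j)$ fails $\Theta$, or find a model $\A$ of $\psi$ by which $(L,j)$ has a coding.
\end{clm}

Assume the claims. For (a), given $w$, construct a model $\A$ of $\psi$ with $w(\A)=w$ and $n\geq c$, and output the basis or context from Lemma \ref{GeoL}. No join-irreducible other than $\omega$ has an irredundant cover of length $c+1$, so $\Theta$ holds vacuously at those elements. By Lemma \ref{FrameL} and Claim \ref{Clm1}, it holds at $\omega$ exactly when $w\in\Lambda$.

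For (b), apply Lemma \ref{ListL} to every join-irreducible. If one has two large minimal covers, then $\ep$ fails by Lemma \ref{UniqL}. Otherwise (U) holds at every $j$, and we search for a frame in each $(L,j)$. If there is none, $\Theta$ holds at $j$. If there is one, apply Claim \ref{Clm3}, and either report failure or add $w(\A)$ to the list. In the latter case, Lemma \ref{OntoL} and Claim \ref{Clm1} show that $\Theta$ holds at $j$ if and only if $w(\A)\in\Lambda$.

\begin{proof}[Proof of Claim \ref{Clm1}]
The sentence (U) holds by Lemmas \ref{UniqL} and \ref{GeoL}, and (A1)--(A7) hold by Lemma \ref{RecL}. For any frame, $R(e)$ is the set of vertices that receive an arc. So (A8) fails exactly when there are disjoint $z_1,z_2\subseteq V$ with $R(e)\subseteq R(z_1)\cap R(z_2)$. This says that $\A$ is splittable, or equivalently that $w(\A)\notin\Lambda$.
\end{proof}

\begin{proof}[Proof of Claim \ref{Clm2}]
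If $j$ has no large minimal cover, there is no frame. Otherwise let $C$ be its large minimal cover, and fix any partition of $C$ into $c+1$ nonempty blocks.

Suppose that a frame exists. Then $C$ refines $y_0,\dots,y_c$, so $\bigvee C\leq y$. Apart from $\tst{y}$, the definition of a frame has $c+1$ positive requirements:
\[
\tst{x_1\vee\dots\vee x_c},\qquad\tst{\gamma\vee x_i\vee x_{i+1}}\quad(i<c),\qquad\tst{x_3\vee a}.
\]
For each one, choose a minimal cover of $j$ refining its list of joinands. By (F2), none of these covers is $C$, so together they have at most $c(c+1)$ elements. Replace each of $x_i,\gamma,a$ by the join of the chosen elements below it. Replace $y_0,\dots,y_c$ by the joins of the fixed blocks of $C$.

The positive requirements still hold, and the new $y_b$ form an irredundant cover. Every remaining requirement says that $j$ is not below some term in $x_i,\gamma,a,y$. None of these elements has increased, so we still have a frame. It therefore suffices to use the fixed $y_b$ and try all joins of at most $c(c+1)$ join-irreducibles for the other $c+2$ variables. There are polynomially many choices.
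\end{proof}

\begin{proof}[Proof of Claim \ref{Clm3}]
Attempt the construction of $a_0,\dots,a_n$ and $\A$ from the proof of Lemma \ref{RecL}, allowing at most $|J(L)|$ steps. Check that $\A$ is an ordered structure satisfying $\psi$. The set $h(u)$ defined in that proof can be computed for any given $u$. For each $\xi\in X_\A$, find the least $k_\xi\in J(L)$ with $\xi\in h(k_\xi)$, and put
\[
h'(u)=\{\xi:k_\xi\leq u\}.
\]
Note that $k_\omega=j$. Finally, check two conditions:
\begin{itemize}
\item[(i)] $k_\xi\leq\bigvee_{\eta\in B}k_\eta$ for each $(B\rightarrow\xi)\in\Sigma_\A$.
\item[(ii)] $\xi\in\phi_\A(\bigcup_{k\in B}h'(k))$ for each $\xi$ and each minimal cover $B$ of $k_\xi$.
\end{itemize}
All of this takes polynomial time. If any step is impossible or any check fails, report that $\Theta$ fails.

Suppose that $\Theta$ holds. By Lemmas \ref{RecL} and \ref{OntoL}, the construction without the step limit gives a surjective coding $h$. For each $\xi$, the filter $\{u:\xi\in h(u)\}$ has a least element, and surjectivity shows that $h$ maps it to $\{\xi\}$. It is join-irreducible, because all smaller elements map to $\emptyset$ and $h(0)=\emptyset$. Hence the $k_\xi$ exist and are distinct, $n<|J(L)|$, and $h'=h$. Conditions (i) and (ii) hold because $h$ is a homomorphism into $L_\A$. So a report of failure is always correct.

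Conversely, suppose that all checks succeed. By (i), each $h'(u)$ is closed, and $h'$ preserves meets by definition. If $k_\xi\leq u\vee u'$, apply (ii) to a minimal cover refining $\{u,u'\}$ to obtain $\xi\in\phi_\A(h'(u)\cup h'(u'))$. So $h'$ preserves joins and is a coding.
\end{proof}
\let\qed\relax
\end{proof}

For a language $\Lambda$, let $\Lambda^{\wedge}$ be the language of finite lists of words in $\Lambda$.

\begin{cor}
Let $\Lambda$ be a language that is neither empty nor the set of all words. Then $\Lambda$ is polynomial-time many-one equivalent to $\Basis(\ep)$ for some identity $\ep$ if and only if $\Lambda$ is in co-NP and $\Lambda^\wedge$ has a polynomial-time many-one reduction to $\Lambda$.
\end{cor}

\begin{proof}
The union of bases on disjoint ground sets defines the product of their lattices, so $\Basis(\ep)^\wedge$ reduces to $\Basis(\ep)$. This proves necessity. For sufficiency, Theorem \ref{MainT} reduces $\Lambda$ to $\Basis(\ep)$ and $\Basis(\ep)$ to $\Lambda^\wedge$, once a report of failure is replaced by a fixed word outside $\Lambda$.
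\end{proof}

\begin{cor}
Assume $\mathrm{P}\neq\mathrm{NP}$. Then there is an identity $\ep$ for which $\Basis(\ep)$ is neither in P nor co-NP-hard, and it is undecidable whether a given identity $\ep$ has $\Basis(\ep)$ in P. The same statements hold for $\Context(\ep)$.
\end{cor}

\begin{proof}
By R. Ladner's theorem \cite{Lad75}, some language in co-NP is neither in P nor co-NP-hard under polynomial-time Turing reductions. Apply Theorem \ref{MainT} to it.

For the second statement, take any Turing machine. Let $\Lambda$ consist of the words $w$ such that $w$ encodes a tautology or the machine runs for more than $|w|$ steps on empty input. The identity for $\Lambda$ can be computed from the machine. If the machine never halts, $\Lambda$ contains all words and both recognition problems are in P. If it halts, $\Lambda$ differs from the set of tautologies in finitely many words, and both are co-NP-complete.
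\end{proof}

\section{Strong and Weak Identities}\label{EndS}

The \emph{$n$-distributive law} of A. Huhn \cite{Huh72} is
\[
x\wedge\bigvee_{i=0}^n y_i=\bigvee_{i=0}^n\Big(x\wedge\bigvee_{l\neq i}y_l\Big).
\]
By the proof of Lemma \ref{TestL}, a finite lattice satisfies it exactly when no minimal cover has more than $n$ elements. The identities of Theorem \ref{MainT} allow each join-irreducible at most one large minimal cover. The next theorem shows that identities allowing none are always tractable.

\begin{thm}\label{EasyT}
If an identity $\ep$ implies modularity, or implies $n$-distributivity for some $n$, then $\Basis(\ep)$ is in P.
\end{thm}

\begin{proof}
First test modularity by the polynomial algorithm of \cite{HeWi96}, or $n$-distributivity by Lemma \ref{ListL} with $c=n$, and reject if the test fails. Now there is a constant $\kappa$ with the following property: whenever $k\in J(L)$ and $k\leq u\vee u'$, the element $k$ is below a join of at most $\kappa$ join-irreducibles, each below $u$ or $u'$. In the $n$-distributive case, $\kappa=n$. Every finite modular lattice has this property with $\kappa=2$ \cite{HPR94}.

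Induction on a term $s$ shows that if $k\leq s(u_1,\dots,u_m)$, then there are $u_i'\leq u_i$ with $k\leq s(u_1',\dots,u_m')$, where each $u_i'$ is a join of a number of join-irreducibles bounded in terms of $s$ and $\kappa$. For a variable, use $k$ itself. For a meet, join the witnesses for the two subterms. For a join, first apply the property above, and then join the resulting witnesses.

If $\ep$ fails, some join-irreducible is below one side and not the other. This remains true after the $u_i$ are replaced by the $u_i'$ for the first side. So polynomially many substitutions suffice to test $\ep$.
\end{proof}

Theorem \ref{EasyT} applies to the Arguesian law. It also applies to the variety generated by any fixed finite lattice, which is $n$-distributive for some $n$ and is finitely based by R. McKenzie's theorem \cite{McK70}.

\begin{thm}\label{HardT}
\leavevmode
\begin{itemize}
\item[(a)] Let $\mathcal{K}$ be a class of finite lattices that is closed under isomorphism and intervals, contains the lattice of every convex geometry, and omits some finite lattice. Deciding whether an implication basis defines a lattice in $\mathcal{K}$ is co-NP-hard.
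\item[(b)] There is a nontrivial identity $\ep_0$ such that $\Basis(\ep)$ is co-NP-complete for every nontrivial consequence $\ep$ of $\ep_0$.
\end{itemize}
\end{thm}

\begin{proof}
Fix a finite lattice $K$, and a basis $\Delta$ for it on $Y=J(K)$ with nonempty premises and singleton conclusions. Let $P$ be a formula in disjunctive normal form on $n\geq1$ variables, with nonempty clauses. Represent the two literals of the $i$th variable by $t_i$ and $f_i$, and let $Z=Y\times\mathbb{Z}_{2n}$. On the literals together with $Z$, define $\Sigma$ as follows:
\begin{itemize}
\item For $y\in Y$, $1\leq i\leq n$, $m\in\{i,n+i\}$ and $\ell\in\{t_i,f_i\}$, include $\{\ell,(y,m-1)\}\rightarrow(y,m)$.
\item For $(B\rightarrow y)\in\Delta$, include $B\times\{n\}\rightarrow(y,0)$.
\item For the set $S$ of literals of each clause and each $\xi\in Z$, include $S\rightarrow\xi$.
\end{itemize}

Suppose that $P$ is not a tautology, and let $\alpha$ be the set of true literals of a falsifying assignment. The closed sets between $\alpha$ and $\alpha\cup Z$ are exactly the sets $\alpha\cup(F\times\mathbb{Z}_{2n})$ with $F$ closed under $\Delta$. They form an interval isomorphic to $K$.

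Suppose that $P$ is a tautology, and consider the closed sets with a given set $\alpha$ of literals. If $\alpha$ contains a clause, the only one is $\alpha\cup Z$. Otherwise $\alpha$ omits both $t_i$ and $f_i$ for some $i$. Order the layers $Y\times\{m\}$ by $m=i,i+1,\dots,i+2n-1$. Let $Z_1$ be the union of the first $n$ layers and $Z_2$ the union of the rest. The applicable implications of the first kind move forward within $Z_1$ or within $Z_2$. Those of the second kind go from $Z_1$ to $Z_2$, and those of the third kind do not apply. So two distinct elements of $Z$ outside a closed set cannot generate each other over it. Since literals are never conclusions and $\emptyset$ is closed, $\Sigma$ defines a convex geometry. Choosing $K\notin\mathcal{K}$ proves (a).

For (b), let $\mathcal{D}_0$ be the class of one-element lattices. Let $\mathcal{D}_{k+1}$ consist of the lattices that have a homomorphism to a distributive lattice with all nonempty fibers in $\mathcal{D}_k$. Each of these classes is closed under sublattices and products. When $P$ is a tautology, the lattice above is in $\mathcal{D}_3$. Indeed, taking the set of literals is a homomorphism to a Boolean lattice. On each nontrivial fiber, intersection with $Z_1$ is another such homomorphism. In its fibers, joins are unions.

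If $\mathcal{D}_3$ satisfied no nontrivial identity, it would contain the free lattice $\mathbf{F}$ on countably infinitely many generators. Every interval of $\mathbf{F}$ with more than one element is infinite, and therefore contains a copy of $\mathbf{F}$ by S. Tschantz's theorem \cite{Tsc90,FJN95}. Since $\mathbf{F}$ is not distributive, any homomorphism from it to a distributive lattice collapses such an interval. So $\mathbf{F}\in\mathcal{D}_{k+1}$ implies $\mathbf{F}\in\mathcal{D}_k$, and we reach a contradiction. Let $\ep_0$ be a nontrivial identity of $\mathcal{D}_3$. For a nontrivial consequence $\ep$, choose a finite $K$ in which $\ep$ fails. Then the lattice of $\Sigma$ satisfies $\ep$ if and only if $P$ is a tautology.
\end{proof}

Part (a) applies, for example, to the join-semidistributive lattices, the lower semimodular lattices, and the graded lattices.

\end{document}
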